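# Three Layers Attain the Optimal Depth Separation Exponent for Neural Network Discriminators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo-Enrich built pairs of distributions on $\mathbb R^d$ that three-layer ReLU discriminators tell apart and two-layer ones almost cannot. We determine the optimal exponent of such a separation. Suppose that $\mu,\nu$ have second moments at most one, and that two-layer networks of unit path-norm separate their expectations by at most $\delta$. We prove that networks of unit path-norm and *any* depth and width separate them by at most $Cd\,\delta^{2/(d+1)}$. Conversely, for all $d\ge2$ and $\delta\le1$ we build such a pair on which three layers achieve $cd^{-3/2}\delta^{2/(d+1)}$. The exponent is therefore the same for all depths from three on, and it differs from the exponent $2/(d+3)$ of Lipschitz discriminators. It persists under a moment bound of any order $q>1$, while for $q=1$ the separation is unlimited already in the plane. Our upper bound decomposes convex functions into bumps adapted to covariance ellipsoids of log-concave measures.

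## 1 Introduction

A Wasserstein GAN (Arjovsky et al., 2017) compares two distributions through the largest gap $|\mathbb E_\mu F-\mathbb E_\nu F|$ that a discriminator network $F$ can produce. Domingo-Enrich (2021) showed that the depth of $F$ matters. For certain Gaussian mixtures on $\mathbb R^d$, three-layer networks of unit path-norm produce a gap $\Omega(1/d^2)$, while two-layer networks only reach $O(d^2\,0.77^d)$. One may hope to widen this separation with better distributions or more layers. This leads to our question: *if two-layer discriminators see a gap of at most $\delta$, how large a gap can a deep discriminator see?*

Most earlier work concerns function approximation. Eldan and Shamir (2016), Daniely (2017) and Safran et al. (2019) give three-layer targets that require very wide two-layer networks. Parkinson et al. (2024) turn Daniely's bound $2^{\Omega(d\log d)}$ into a bound on norms. In the opposite direction, Venturi et al. (2022) approximate deep networks by shallow ones at a cost exponential in a power of the inverse accuracy, and Nakhleh and Nowak (2026) show that depth saturates when $d=1$.

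For fixed $d\ge2$, the best answer we know of treats the deep network as a Lipschitz function. On the ball, two-layer networks of norm $M$ approximate Lipschitz functions at the rate $M^{-2/(d+1)}$ (Bach, 2017, up to a logarithm; Yang and Zhou, 2025). This bounds the deep gap by $O(\delta^{2/(d+3)})$, and the rate is optimal for Lipschitz functions (see Maiale, 2026). If $\delta$ is replaced by the larger max-sliced Wasserstein distance, the exponent becomes $2/(d+2)$ (Bobkov and Götze, 2024), which is again optimal (Niles-Weed and Shkrob, 2026). In a related tomography problem, Kiderlen (2008) exploits convexity through Sobolev regularity of order below $3/2$. In our setting that approach also stops at $2/(d+2)$.

Our main result (Sections 3 and 4) goes past these exponents and finds the sharp one.

**Theorem 1 (Informal).** *Let $d\ge2$ and $0<\delta\le1$. Consider all pairs $\mu,\nu\in\mathcal P(\mathbb R^d)$ with second moments at most one and two-layer gap at most $\delta$. On every such pair, every network of unit path-norm has gap at most $Cd\,\delta^{2/(d+1)}$, whatever its depth. On some such pair, a three-layer network of unit path-norm has gap at least $cd^{-3/2}\delta^{2/(d+1)}$.*

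The constants are universal and no logarithm is lost. In the worst case, all the layers beyond the third together gain at most a polynomial factor in $d$. The theorem also shows how far Domingo-Enrich's example can be improved. At his scale of second moments $O(d)$, and with his gap $\Omega(1/d^2)$, the two-layer gap can be lowered to $e^{-\Theta(d\log d)}$. No choice of distributions or depth lowers it further.

Our second result (Section 5) identifies the moment condition that is needed.

**Theorem 2 (Informal).** *The exponent $2/(d+1)$ remains valid under a bound on the moments of any order $q>1$. With first moments equal to one, a fixed network with three neurons on $\mathbb R^2$ can have gap $1/12$ while the two-layer gap is arbitrarily small.*

## 2 Framework

**Notation.** Throughout, $d\ge2$, $k=d+3$ and $\sigma(s)=\max\{s,0\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $B_R$ is the centered ball of radius $R$. The volume of $B_1$ is $\omega_d\le(2\pi e/d)^{d/2}$. The letters $c,C$ denote universal positive constants that may change from line to line. In particular, $C^d$ absorbs polynomial factors in $d$.

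**Neural networks and path-norms.** We allow any feedforward architecture, including skip connections. A unit computes
$$h(x)=\varphi\Big(\langle\theta,x\rangle+\sum_jW_jh_j(x)+b\Big),$$
where the $h_j$ are earlier units. The activation $\varphi$ is convex, nondecreasing and 1-Lipschitz. Examples are the ReLU, the leaky ReLU, the softplus, and the identity, which is used at the output. The path-norm without bias is defined recursively by
$$\mathrm{PN}_{nb}(h)=\|\theta\|+\sum_j|W_j|\,\mathrm{PN}_{nb}(h_j).$$
For a three-layer ReLU network $\sum_iw_i\sigma\big(\sum_jW_{ij}\sigma(\langle\theta_j,x\rangle-b_j)+W_{i0}\big)+w_0$, we also use the larger path-norm with bias,
$$\mathrm{PN}_b=\sum_i|w_i|\Big(\sum_j|W_{ij}|\,\|(\theta_j,b_j)\|+|W_{i0}|\Big)+|w_0|.$$

**Integral probability metrics.** For measures with finite first moments, let $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\int f\,d(\mu-\nu)|$. We use four classes. The first two give the metrics of Domingo-Enrich (2021).

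- $\mathcal F_{2L}$ contains the two-layer ReLU networks $\sum_i w_i\sigma(\langle\theta_i,x\rangle-b_i)+w_0$ with $\mathrm{PN}_{nb}\le1$. Thus
$$d_{\mathcal F_{2L}}(\mu,\nu)=\sup_{(\theta,b)\in\mathbb S^{d-1}\times\mathbb R}\Big|\int\sigma(\langle\theta,x\rangle-b)\,d(\mu-\nu)(x)\Big|.$$
- $\mathcal F_{3L}$ contains the three-layer ReLU networks with $\mathrm{PN}_b\le1$.
- $\mathcal F_{\rm deep}\supset\mathcal F_{3L}$ contains all networks with $\mathrm{PN}_{nb}\le1$.
- $\mathcal F_{\rm cvx}$ contains the convex 1-Lipschitz functions on $\mathbb R^d$.

**Two classical facts.** If $X$ has a log-concave density and $\mathbb E\langle\theta,X\rangle^2\le1$, then $\mathbb Ee^{c|\langle\theta,X\rangle|}\le2$ (Borell, 1974). For $n\ge1$, every polynomial of degree at most $n$ is at uniform distance at least $c/n$ from $s\mapsto|s|$ on $[-1,1]$ (Bernstein, 1914).

## 3 Upper bound for discriminators of any depth

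In this section $\mu,\nu$ have finite first moments, $\rho=\mu-\nu$ and $\delta=d_{\mathcal F_{2L}}(\mu,\nu)$. The lemmas are proved in Appendix A.

**From deep networks to convex functions.** ReLU networks are known to be differences of convex functions (see Zhang et al., 2018). We need a version whose constants do not grow with the depth.

**Lemma 1.** *Every function in $\mathcal F_{\rm deep}$ is a difference of two functions in $\mathcal F_{\rm cvx}$. Hence $d_{\mathcal F_{\rm deep}}\le2d_{\mathcal F_{\rm cvx}}$.*

### 3.1 A multiscale decomposition of convex functions

Fix $f\in\mathcal F_{\rm cvx}$ with convex conjugate $f^*$, and let $D=\{f^*<\infty\}\subset B_1$. To bound $\int f\,d\rho$ we may assume that $D$ has nonempty interior: otherwise, use $(1-\epsilon)f+\epsilon\|\cdot\|$ and let $\epsilon\to0$. We have
$$f(x)=\max_{y\in D}\ell_y(x),\qquad \ell_y(x)=\langle x,y\rangle-f^*(y).$$

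**Softening the maximum.** For $t>0$, let $Y$ have the log-concave density $p_{t,x}(y)\propto e^{t\ell_y(x)}$ on $D$. Define
$$g_t(x)=\mathbb E_{t,x}[\ell_Y(x)],\qquad V_t(x)=\operatorname{Var}_{t,x}[\ell_Y(x)],\qquad S=t\big(f(x)-\ell_Y(x)\big)\ge0.$$
Since $D$ is bounded and $\ell_y\le f$, we may differentiate these expectations under the integral. The error bound in part (b) below is familiar from simulated annealing (Kalai and Vempala, 2006).

**Lemma 2.** *For all $t>0$, $x\in\mathbb R^d$ and $q\in[1,2]$:*

*(a) $\mathbb E_{t,x}e^{S/2}\le2^d$.*

*(b) $f(x)-g_t(x)=\int_t^\infty V_s(x)\,ds\le2d/t$.*

*(c) $\|\nabla g_t(0)\|\le Cd$ and $|g_t(x)-g_t(0)-\langle\nabla g_t(0),x\rangle|\le Cd\,t^{q-1}\|x\|^q$.*

**Covariance ellipsoids.** Fix $t,R>0$ and set
$$\Sigma(x)=t^2\operatorname{Cov}_{t,x}(Y)+\tfrac tR\,I .$$
The next lemma says that $\Sigma$ and $V_t$ vary slowly on the ellipsoids defined by $\Sigma$. It is a complex-analytic form of the self-concordance of log-Laplace transforms used by Bubeck and Eldan (2015).

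**Lemma 3.** *There is a universal $r\in(0,1/4]$ with the following property. For $z\in\mathbb R^d$ and $A=\Sigma(z)^{1/2}$, the functions*
$$N(u)=A^{-1}\Sigma(z+A^{-1}u)A^{-1},\qquad W(u)=t^2V_t(z+A^{-1}u)$$
*extend holomorphically to $\{u\in\mathbb C^d:\|u\|<4r\}$. On this set, $\|N(u)-I\|\le1/2$ and $|W(u)|\le C^d$.*

### 3.2 Bounding each scale by the two-layer metric

**The cost of one bump.** For a two-layer network, the cost of a smooth bump on an ellipsoid is controlled by the shortest axis alone. The proof uses the Radon inversion formula, as in Ongie et al. (2020).

**Lemma 4.** *Let $a\in C^k(\mathbb R^d)$ be supported in $B_1$, with $|\partial_\theta^ja|\le d^j$ for all $\theta\in\mathbb S^{d-1}$ and $0\le j\le k$. For every positive definite $A$ and every $z\in\mathbb R^d$,*
$$\Big|\int a(A(x-z))\,d\rho(x)\Big|\le C^d\|A\|\,\delta .$$

**Adding up the bumps.** We now cut $V_t$ into such bumps. The key point is that the number of bumps per unit volume, *multiplied by their cost*, is dominated by the Jacobian of an injective map with bounded image. Integrating the determinant of a tilted covariance as a Jacobian is an idea of Klartag (2006). Adding the identity to the map follows Dudley's (1974) approach to approximating convex bodies.

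**Proposition 1.** *For $tR\ge1$ there is a function $\chi_{t,R}:\mathbb R^d\to[0,1]$, continuous in $(t,R,x)$ and equal to $1$ on $B_R$, such that*
$$\Big|\int\chi_{t,R}V_t\,d\rho\Big|\le C^d\,\delta\,\frac{(tR)^{(d-1)/2}}{t}.$$

*Proof.* Let $\gamma=\int(1-\|u\|^2/r^2)_+^{k+1}du$. Restricting the integral to $B_{r/2}$ shows that $\gamma\ge c^d\omega_d$. Define
$$\psi_z(x)=\frac{\sqrt{\det\Sigma(x)}}{\gamma}\Big(1-\frac{(x-z)^\top\Sigma(x)(x-z)}{r^2}\Big)_+^{k+1},\qquad\chi_{t,R}(x)=\int_{B_{2R}}\psi_z(x)\,dz .$$
A linear change of variables gives $\int_{\mathbb R^d}\psi_z(x)\,dz=1$ for each $x$. Since $\Sigma\succeq R^{-2}I$, we have $\psi_z(x)=0$ when $\|x-z\|\ge R$. Thus $\chi_{t,R}$ takes values in $[0,1]$ and equals $1$ on $B_R$.

Fix $z$ and use the notation of Lemma 3. Then $V_t(x)\psi_z(x)=\gamma^{-1}t^{-2}\det A\cdot a_z(A(x-z))$, where
$$a_z(u)=W(u)\sqrt{\det N(u)}\,\big(1-u^\top N(u)u/r^2\big)_+^{k+1}.$$
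This function is $C^k$, and its derivatives of order at most $k$ vanish where $u^\top N(u)u\ge r^2$.

Suppose instead that $u^\top N(u)u<r^2$, and let $x=z+A^{-1}u$. Then $\|\Sigma(x)^{1/2}(z-x)\|<r$. Lemma 3 with base point $x$ gives $\Sigma(z)\preceq\frac32\Sigma(x)$, and hence $\|u\|<2r$. In particular, $a_z$ is supported in $B_1$.

Near such a point $u$, the function $a_z$ agrees with the same expression without the positive part. That expression is holomorphic on the complex ball of radius $4r$, with $\sqrt{\det N}=\exp(\frac12\operatorname{tr}\log N)$. Its modulus there is at most $C^d(3/2)^{d/2}25^{k+1}\le C^d$. Cauchy's estimate on discs of radius $2r$ yields
$$|\partial_\theta^ja_z(u)|\le C^dj!\,(2r)^{-j}\le C^dd^j\qquad(0\le j\le k).$$
Applying Lemma 4 and integrating over $z$, we obtain
$$\Big|\int\chi_{t,R}V_t\,d\rho\Big|\le\frac{C^d\delta}{t^2\omega_d}\int_{B_{2R}}\sqrt{\|\Sigma(z)\|\det\Sigma(z)}\,dz.\tag{1}$$

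Consider $\Phi(z)=z+R\,\mathbb E_{t,z}[Y]$. Its Jacobian matrix is
$$J=I+Rt\operatorname{Cov}_{t,z}(Y)=(R/t)\,\Sigma(z).$$
Because $J\succeq I$, the map $\Phi$ is injective and $\|J\|\le\det J$. Because $\|Y\|\le1$, it maps $B_{2R}$ into $B_{3R}$. The integral in (1) is therefore at most
$$(t/R)^{(d+1)/2}\int_{B_{2R}}\det J\,dz\le(t/R)^{(d+1)/2}\,\omega_d(3R)^d.\qquad∎$$

**Summing over scales.** To handle unbounded supports, we keep the fine scales only near the origin.

**Theorem 3.** *Let $1<q\le2$ and $m>0$, and suppose that $\mathbb E_\mu\|x\|^q$ and $\mathbb E_\nu\|x\|^q$ are at most $m^q$. Then*
$$d_{\mathcal F_{\rm deep}}(\mu,\nu)\le2\,d_{\mathcal F_{\rm cvx}}(\mu,\nu)\le Cd\,m\left(\frac{d_{\mathcal F_{2L}}(\mu,\nu)}{(q-1)\,m}\right)^{2/(d+1)}.$$

*Proof.* The first inequality is Lemma 1. Both $d_{\mathcal F_{\rm cvx}}$ and $d_{\mathcal F_{2L}}$ scale linearly under dilations, so we assume $m=1$.

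For $T\ge1$, put $t_0=T^{-1/(q-1)}$ and $R_t=(T/t)^{1/q}$. As $t$ runs over $[t_0,T]$, the quantity $s=tR_t$ increases from $1$ to $T$, and $\frac{dt}t=\frac q{q-1}\frac{ds}s$. By Lemma 2(b),
$$f=g_{t_0}+\int_{t_0}^T\chi_{t,R_t}V_t\,dt+E,\qquad E=\int_{t_0}^T(1-\chi_{t,R_t})V_t\,dt+\int_T^\infty V_t\,dt .$$
We integrate the three terms against $\rho$.

First, the identity $s=\sigma(s)-\sigma(-s)$ gives $|\int\langle v,x\rangle\,d\rho|\le2\|v\|\delta$ for every vector $v$. As $t_0^{q-1}=1/T$, Lemma 2(c) yields $|\int g_{t_0}\,d\rho|\le Cd\,\delta+Cd/T$.

Second, by Tonelli's theorem and Proposition 1, the middle term contributes at most
$$C^d\delta\,\frac q{q-1}\int_1^Ts^{(d-1)/2}\,\frac{ds}s\le\frac{C^d\delta}{q-1}\,T^{(d-1)/2}.$$

Third, $\chi_{t,R_t}(x)=1$ whenever $t\|x\|^q\le T$. Since $V_t\ge0$, Lemma 2(b) gives
$$0\le E(x)\le\int_{T/\max\{1,\|x\|^q\}}^\infty V_t(x)\,dt\le\frac{2d\,(1+\|x\|^q)}T .$$

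Altogether,
$$\Big|\int f\,d\rho\Big|\le \frac{Cd}T+\beta\,T^{(d-1)/2},\qquad\beta=\frac{C^d\delta}{q-1}.$$
If $0<\beta\le1$, the choice $T=\beta^{-2/(d+1)}$ gives the bound $Cd\,\beta^{2/(d+1)}$. If $\beta=0$, let $T\to\infty$. If $\beta>1$, use the trivial bound $|\int f\,d\rho|\le2$. The theorem follows because $(C^d)^{2/(d+1)}\le C^2$. ∎

## 4 Optimal separation between three-layer and two-layer discriminators

**The pair $(\mu_\eta,\nu_\eta)$.** By Bernstein's theorem and Hahn–Banach, there is a signed measure on $[-1,1]$ of total variation $2$ that annihilates the polynomials of degree at most $k$ and integrates $|s|$ to at least $c/d$. For $0<\eta\le1/4$, let $\lambda$ be its affine image on $[1-\eta,1]$, and let $s_*=1-\eta/2$. Since $\sigma(s)=(s+|s|)/2$,
$$\int\sigma(s-s_*)\,d\lambda(s)\ge c\,\eta/d.\tag{2}$$
The positive and negative parts $\lambda^\pm$ are probability measures. Let $\xi^\pm\sim\lambda^\pm$, and let $\Theta$ be independent and uniform on $\mathbb S^{d-1}$. We define $\mu_\eta$ and $\nu_\eta$ as the laws of $\xi^+\Theta$ and $\xi^-\Theta$.

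This use of Bernstein's theorem is standard in statistics (Cai and Low, 2011). Thin perturbations with vanishing moments, supported near flat pieces, appear in Carlier et al. (2025) and Niles-Weed and Shkrob (2026). The radial discriminator below was studied by Safran et al. (2019).

### 4.1 Upper bound for two-layer discriminators

The matching moments suppress the contribution of every hyperplane that is not nearly tangent to the shell. The nearly tangent ones cut off very little mass. Appendix B turns this into the following bound, which covers every Lipschitz activation.

**Proposition 2.** *There is a universal $C_1\ge4$ such that, for every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$ and every $\theta\in\mathbb S^{d-1}$,*
$$\Big|\int\varphi(\langle\theta,x\rangle)\,d(\mu_\eta-\nu_\eta)(x)\Big|\le(C_1\eta)^{(d+1)/2}.$$

### 4.2 Lower bound for three-layer discriminators

**Construction of the discriminator.** By (2), the function $F(x)=\sigma(\|x\|-s_*)$ has gap at least $c\eta/d$. We have $\|x\|=\alpha\,\mathbb E\sigma(\langle\Theta,x\rangle)$ with $\alpha=1/\mathbb E\sigma(\Theta_1)$. For a standard Gaussian vector $G$,
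$$(2\pi)^{-1/2}=\mathbb E\sigma(G_1)=\mathbb E\|G\|\cdot\mathbb E\sigma(\Theta_1),$$
so $\alpha\le\sqrt{2\pi d}$. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from the sphere, and set
$$F_n(x)=\sigma\Big(\frac\alpha n\sum_{j=1}^n\sigma(\langle\theta_j,x\rangle)-s_*\Big).$$
This network has $\mathrm{PN}_b\le\sqrt{2\pi d}+1$. Since $\mathbb E\sigma(\Theta_1)^2=1/(2d)$, we have $\mathbb E|F_n(x)-F(x)|\le\sqrt{\pi/n}$ for all $x\in B_1$. Hence, for $n=\lceil Cd^2/\eta^2\rceil$, some realization of $F_n$ keeps half the gap of $F$.

**Theorem 4.** *For every $d\ge2$ and $0<\delta\le1$ there are $\mu,\nu\in\mathcal P(B_1)$ with*
$$d_{\mathcal F_{2L}}(\mu,\nu)\le\delta,\qquad d_{\mathcal F_{3L}}(\mu,\nu)\ge c\,d^{-3/2}\,\delta^{2/(d+1)}.$$

*Proof.* Take $\eta=\delta^{2/(d+1)}/C_1$, apply Proposition 2, and divide $F_n$ by its path-norm. ∎

Theorems 3 and 4 prove Theorem 1.

**Comparison with the Gaussian mixtures of Domingo-Enrich.** Those measures have second moments $\Theta(d)$. Take $\eta=1/(4d)$, dilate our pair by $\sqrt d$, and replace $s_*$ by $\sqrt d\,s_*$. The path-norm of $F_n$ remains $O(\sqrt d)$ and its width is $O(d^4)$. We obtain
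$$d_{\mathcal F_{3L}}=\Omega(1/d^2),\qquad d_{\mathcal F_{2L}}\le(C/d)^{d/2}.$$
Conversely, by Theorem 3, polynomially bounded second moments and an inverse-polynomial gap at any depth force $d_{\mathcal F_{2L}}\ge e^{-O(d\log d)}$.

## 5 Unlimited separation under a first moment bound

**The pair $(\mu_K,\nu_K)$.** It is well known that the odd part of a two-layer ReLU network without biases is linear. A bias helps a neuron at only one scale, so we spread an odd signal over many scales.

Let $v_1,v_2,v_3$ be unit vectors with $v_1+v_2+v_3=0$. For $K\ge1$, let $\xi=\min\{1/U,e^{K-1}\}$ with $U$ uniform on $(0,1)$, so that $\mathbb E\xi=K$. Let $v$ be independent and uniform on $\{v_1,v_2,v_3\}$. We define $\mu_K$ and $\nu_K$ as the laws of $\xi v/K$ and $-\xi v/K$. The following result is proved in Appendix C.

**Theorem 5.** *The measures $\mu_K,\nu_K$ have first moments equal to $1$, and moments of order $1+1/K$ at most $e$. They satisfy*
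$$d_{\mathcal F_{2L}}(\mu_K,\nu_K)\le\frac1{eK},\qquad d_{\mathcal F_{3L}}(\mu_K,\nu_K)\ge\frac1{12}.$$

Together with Theorem 3, this proves Theorem 2. Taking $K=1/(q-1)$ also shows that, for fixed $d$, the factor $(q-1)^{-2/(d+1)}$ in Theorem 3 has the right order.

## 6 Discussion

**What do the results say about approximation?** Let $e(f,M)$ be the uniform distance on $B_1$ from $f$ to $M\mathcal F_{2L}$. This set is convex and contains the constants, so Hahn–Banach gives
$$e(f,M)=\frac12\sup_{\mu,\nu\in\mathcal P(B_1)}\Big(\int f\,d(\mu-\nu)-M\,d_{\mathcal F_{2L}}(\mu,\nu)\Big).$$
The expression $a\delta^{2/(d+1)}-M\delta$ never exceeds $a(a/M)^{2/(d-1)}$. It reaches at least one eighth of this value when $\delta^{(d-1)/(d+1)}=a/(2M)$. Theorems 3 and 4 therefore imply, for $M\ge1$ and each $\mathcal F\in\{\mathcal F_{3L},\mathcal F_{\rm deep},\mathcal F_{\rm cvx}\}$,
$$c\,d^{-3/2}M^{-2/(d-1)}\le\sup_{f\in\mathcal F}e(f,M)\le Cd\,M^{-2/(d-1)}.$$
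In the plane this rate is $M^{-2}$, against $M^{-2/3}$ for Lipschitz functions.

**Does the normalization of the discriminator matter?** It changes the exponent, which depth beyond three does not. On the ball, a Lipschitz constraint gives $2/(d+3)$, and a path-norm constraint gives $2/(d+1)$.

**What remains open?** The constants in Theorems 3 and 4 differ by a factor of order $d^{5/2}$, and we have not determined the right power of $d$. Relatedly, for $m=1$ Theorem 3 improves on the trivial bound only when $\delta\le(Cd)^{-(d+1)/2}$. Our results also concern the worst case. They do not say that $d_{\mathcal F_{3L}}$ and $d_{\mathcal F_{\rm deep}}$ are comparable on each pair.

## A Proofs of Section 3

**Proof of Lemma 1.** We show by induction that a unit of path-norm $P$ is a difference of two convex $P$-Lipschitz functions. Write the earlier units in this way as $h_j=G_j-H_j$, and let $W_j^\pm=\sigma(\pm W_j)$. The argument of $\varphi$ equals $G-H$, where
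$$G=\langle\theta,\cdot\rangle+b+\sum_j(W_j^+G_j+W_j^-H_j),\qquad H=\sum_j(W_j^+H_j+W_j^-G_j).$$
Both functions are convex and $P$-Lipschitz. By our assumptions on the activation, $\varphi(s)=\sup_i(a_is+b_i)$ with all $a_i\in[0,1]$. Hence
$$\varphi(G-H)=\sup_i\big(a_iG+(1-a_i)H+b_i\big)-H .$$
The supremum is finite, convex and $P$-Lipschitz. ∎

**Proof of Lemma 2.** (a) Let $\zeta(y)=t(f(x)-\ell_y(x))$, with value $+\infty$ outside $D$. This function is convex and vanishes at any $y_0\in\partial f(x)$. Thus $\zeta(\frac{y+y_0}2)\le\zeta(y)/2$, and
$$\int e^{-\zeta(y)/2}dy\le\int e^{-\zeta((y+y_0)/2)}dy=2^d\int e^{-\zeta(y)}dy .$$
Dividing by $\int e^{-\zeta}$ gives the claim.

(b) By (a) and Jensen's inequality, $\mathbb ES\le2d\log2\le2d$. Hence $0\le f-g_t=\mathbb ES/t\le2d/t$. Let $\Lambda(t,x)=\log\int_De^{t\ell_y(x)}dy$. Then $g_t=\partial_t\Lambda$ and $V_t=\partial_t^2\Lambda=\partial_tg_t$. Integrating from $t$ to infinity gives the identity.

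(c) For a unit vector $\theta$, put $Z=\langle\theta,Y-\mathbb EY\rangle$ and $\bar S=S-\mathbb ES$. Then $|Z|\le2$ and $\mathbb E|\bar S|\le4d$. We have $\partial_\theta\Lambda=t\,\mathbb E\langle\theta,Y\rangle$ and $\partial_\theta^2\Lambda=t^2\,\mathbb EZ^2$. Differentiating in $t$ gives
$$\partial_\theta g_t=\mathbb E\langle\theta,Y\rangle-\mathbb E[Z\bar S],\qquad\partial_\theta^2g_t=2t\,\mathbb EZ^2-t\,\mathbb E[Z^2\bar S].$$
So $|\partial_\theta g_t|\le Cd$ and $|\partial_\theta^2g_t|\le Cdt$ everywhere. The first-order Taylor remainder at the origin is therefore at most
$$Cd\,\|x\|\min\{1,t\|x\|\}\le Cd\,t^{q-1}\|x\|^q.\qquad∎$$

**Proof of Lemma 3.** All expectations, and the variable $S$, refer to $p_{t,z}$. The vector $X=tA^{-1}(Y-\mathbb EY)$ is bounded, centered and log-concave, and $\mathbb E[XX^\top]\preceq I$. Apply Borell's lemma to real and imaginary parts and use Cauchy–Schwarz. This gives
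$$\mathbb Ee^{c|\theta^\top X|}\le2\quad\text{for all unit }\theta\in\mathbb C^d.\tag{3}$$
Since $|e^w-1|\le|w|e^{|w|}$, it follows that $\|e^{u^\top X}-1\|_{L^2}\le C\|u\|$ for complex $u$ of norm below a universal constant. After decreasing that constant, $w_u=e^{u^\top X}/\mathbb Ee^{u^\top X}$ is well defined and
$$\|w_u-1\|_{L^2}\le C\|u\|.\tag{4}$$

For real $u$ we have $p_{t,z+A^{-1}u}=w_u\,p_{t,z}$. Moreover, $t\ell_Y(z+A^{-1}u)$ differs from $Z_u=u^\top X-S$ by a deterministic constant. Consequently,
$$N(u)-I=\mathbb E[(w_u-1)XX^\top]-\mathbb E[(w_u-1)X]\;\mathbb E[(w_u-1)X]^\top,$$
$$W(u)=\mathbb E[w_uZ_u^2]-(\mathbb E[w_uZ_u])^2 .$$
The right-hand sides are holomorphic in $u$ and define the extensions.

Test the first identity against two complex unit vectors. Cauchy–Schwarz, (4) and the fourth moments provided by (3) give $\|N(u)-I\|\le C\|u\|$. This is at most $1/2$ for $\|u\|<4r$ if $r$ is a small universal constant. Finally, (3) and Lemma 2(a) give $\mathbb E|Z_u|^4\le C2^d$, so $|W(u)|\le C(\mathbb E|Z_u|^4)^{1/2}\le C^d$. ∎

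**Proof of Lemma 4.** Let $\hat a(\xi)=\int a(u)e^{-i\langle\xi,u\rangle}du$. Integrate by parts $k$ times in the direction $\theta$, for both $a$ and $\langle\theta,u\rangle a$. Together with the trivial bounds, this gives
$$|\hat a(\tau\theta)|+|\partial_\tau\hat a(\tau\theta)|\le C\omega_d\min\{1,(d/|\tau|)^{d+3}\}.$$
Fourier inversion in polar coordinates reads
$$a(u)=\frac1{2(2\pi)^d}\int_{\mathbb S^{d-1}}h_\theta(\langle\theta,u\rangle)\,d\theta,\qquad h_\theta(s)=\int_{\mathbb R}|\tau|^{d-1}\hat a(\tau\theta)e^{i\tau s}d\tau,$$
where the sphere has total measure $d\,\omega_d$.

Each $h_\theta$ is $C^2$, and $h_\theta''(s)=-\int H(\tau)e^{i\tau s}d\tau$ with $H(\tau)=|\tau|^{d+1}\hat a(\tau\theta)$. We have $|H|+|H'|\le C\omega_dd^{d+1}\min\{1,d^2/\tau^2\}$. By Cauchy–Schwarz with the weight $1+s^2$ and Plancherel's identity,
$$\|h_\theta''\|_{L^1}\le C\big(\|H\|_{L^2}+\|H'\|_{L^2}\big)\le C\omega_d\,d^{d+3/2}.$$
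By the Riemann–Lebesgue lemma, $h_\theta'$ vanishes at $-\infty$. Therefore
$$h_\theta(s)-h_\theta(0)=\int_{\mathbb R}\big(\sigma(s-b)-\sigma(-b)\big)h_\theta''(b)\,db\qquad\text{for all }s\in\mathbb R .$$

Substitute $s=\langle A\theta,x-z\rangle$ and integrate against $\rho$. Fubini's theorem applies because the bracket is at most $|s|$ in absolute value. Constants integrate to zero, and each neuron contributes at most $\|A\|\delta$. The total is at most
$$C\omega_d^2\,d^{d+5/2}\|A\|\delta\le C^d\|A\|\delta.\qquad∎$$

## B Proofs of Section 4

**Proof of Proposition 2.** Let $G_b(s)=\mathbb P(s\Theta_1>b)$ and $\Delta(b)=\int G_b\,d\lambda$. The integral to be bounded equals $\int_{-1}^1\varphi'(b)\Delta(b)\,db$. By symmetry, $\Delta(-b)=-\Delta(b)$. It thus suffices to show that $\int_0^1|\Delta(b)|\,db\le C^d\eta^{(d+1)/2}$.

The variable $\Theta_1$ has density $c_d(1-u^2)^{(d-3)/2}$ on $(-1,1)$, with $c_d\le\sqrt d$. Write $w=1-b$.

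*Case $w\le4\eta$.* Since $\lambda$ has total variation $2$ and is supported in $(0,1]$,
$$|\Delta(b)|\le2\,\mathbb P(\Theta_1>1-w)\le C^dw^{(d-1)/2}.$$
This range contributes at most $C^d\eta^{(d+1)/2}$.

*Case $w>4\eta$.* For real $s>b$,
$$G_b'(s)=c_d\,b\,s^{1-d}(s-b)^{(d-3)/2}(s+b)^{(d-3)/2}.$$
On the complex disc $|s-1|\le w/2$, the numbers $s$, $s-b$ and $s+b$ have positive real parts. They satisfy $|s|,|s+b|\in[\frac12,2]$ and $|s-b|\in[\frac w2,\frac{3w}2]$. Hence $G_b$ extends holomorphically to this disc, where $|G_b(s)-G_b(1)|\le C^dw^{(d-1)/2}$.

Since $2\eta/w<1/2$, Cauchy's estimates show that on $[1-\eta,1]$ the function $G_b$ differs from its Taylor polynomial of degree $k$ at $1$ by at most
$$C^dw^{(d-1)/2}\sum_{j>k}\Big(\frac{2\eta}w\Big)^j\le C^dw^{(d-1)/2}\Big(\frac{2\eta}w\Big)^{(d+3)/2}\le C^d\,\frac{\eta^{(d+3)/2}}{w^2}.$$
The measure $\lambda$ annihilates that polynomial, so $|\Delta(b)|\le C^d\eta^{(d+3)/2}w^{-2}$. Integrating over $w>4\eta$ again gives at most $C^d\eta^{(d+1)/2}$. ∎

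## C Proofs of Section 5

**Proof of Theorem 5.** The first moments equal $\mathbb E\xi/K=1$. Since $\xi/K\le e^K$, we also have $\mathbb E(\xi/K)^{1+1/K}\le e$.

*Three layers.* The network
$$F(x)=\tfrac12\,\sigma\big(\sigma(\langle v_1,x\rangle)-\sigma(\langle v_2,x\rangle)\big)$$
has $\mathrm{PN}_b=1$ and is positively homogeneous. We have $\langle v_i,v_j\rangle=-1/2$ for $i\ne j$. Thus $F(v_1)=1/2$, $F(-v_2)=1/4$, and $F$ vanishes at the other four points $\pm v_i$. Its gap is $\frac13(\frac12-\frac14)=\frac1{12}$.

*Two layers.* By scaling, it suffices to show that every neuron has gap at most $1/e$ on the laws of $\pm\xi v$. Fix $(\theta,b)\in\mathbb S^{d-1}\times\mathbb R$ and let $a_i=\langle\theta,v_i\rangle$. Then $|a_i|\le1$ and $\sum_ia_i=0$. For all $s\in\mathbb R$,
$$\sigma(s-b)-\sigma(-s-b)=s-\operatorname{sign}(b)\operatorname{sign}(s)\min\{|s|,|b|\}.$$
Put $s=\xi a_i$, take expectations and average over $i$. The linear terms cancel, so the gap is zero if $b=0$. Otherwise, let $Q(\tau)=\mathbb E\min\{\xi,\tau\}$. The gap equals
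$$\frac13\Big|\sum_{a_i\ne0}a_i\,Q(|b|/|a_i|)\Big|=\frac13\Big|\sum_{a_i\ne0}a_i\big(Q(|b|/|a_i|)-Q(|b|)\big)\Big|.$$
Since $Q'(\tau)=\mathbb P(\xi>\tau)\in[0,1/\tau]$ almost everywhere, the $i$-th summand on the right has absolute value at most $|a_i|\log(1/|a_i|)\le1/e$. ∎
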